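\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[The range of the multilinear Perron--Frobenius theorem]{The exact range of the multilinear Perron--Frobenius theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all real exponents $b_{ij}$ for which the system $F_i(x_1^{b_{i1}},\dots,x_\nu^{b_{i\nu}})=\lambda_ix_i$ has exactly one positive solution, up to scaling, for every strictly positive multilinear form $F$ with partial gradients $F_i$. We do so for forms with a positive continuous kernel on compact spaces and for forms on cones of positive semidefinite matrices. In both settings, each irreducible block of the exponent matrix must either satisfy a contraction condition or describe a saddle point problem governed by the H\"older and reverse H\"older inequalities. The conditions are explicit, and they are strictly stronger for matrices. For all other exponents there are finite dimensional systems with arbitrarily many solutions. For the uniquely solvable integral systems we also prove that a damped Newton method converges globally.
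\end{abstract}

\maketitle

\section{Introduction}
Two classical theorems obtain uniqueness from positivity alone. By Perron's theorem a positive matrix has one positive eigenvector, and by Sinkhorn's theorem \cite{Sin} it has one doubly stochastic scaling. Both have multilinear versions. The first leads to the Perron--Frobenius theory of singular vectors of tensors \cite{FGH,GTH}, and the second to the multi-marginal Schr\"odinger system \cite{Beu,CL}. Gautier and Tudisco \cite{GT} placed these problems in a single family,
\begin{equation}\label{eq:GT}
\int K(\xi_1,\dots,\xi_\nu)\prod_{j\neq i}x_j(\xi_j)^{\alpha_{ij}}\,d\eta_j(\xi_j)=\lambda_i\,x_i(\xi_i)^{\gamma_i},\qquad i=1,\dots,\nu,
\end{equation}
where $K$ is a positive continuous kernel and the exponents are real, with $\gamma_i\ne0$. Taking $x_j^{\gamma_j}$ as the unknowns, one sees that the exponents matter only through the matrix $B$ with entries $b_{ij}=\alpha_{ij}/\gamma_j$ and zero diagonal.

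The multilinear Birkhoff--Hopf theorem of \cite{GT} gives a uniqueness condition for \eqref{eq:GT} in terms of $B$ and the cross-ratios of $K$. That condition holds for every kernel if $\rho(|B|)\le1$, where $\rho$ is the spectral radius and the absolute value is entrywise. This cannot be the full answer. The Schr\"odinger system has $b_{ij}=-1$ for $i\ne j$, so that $\rho(|B|)=\nu-1$, and yet it is uniquely solvable for every $\nu$. For which exponents, then, is the positivity of the kernel enough?

We answer this question for every $\nu$ and every real $B$. For irreducible $B$, the system has a unique solution for all compact spaces and all positive continuous kernels if and only if
\begin{itemize}
\item $\rho(|B|)\le 1$, or
\item every column of $B$ is constant off the diagonal and every principal minor of $I-B$ is nonnegative.
\end{itemize}
The second family contains the Schr\"odinger system, the equations of unbalanced entropic transport with relative entropy penalties \cite{CPSV}, and hybrids of these with singular vector problems. Outside the two families the number of solutions is unbounded. In particular, for $\nu\ge3$ an arbitrarily small change in one exponent of the Schr\"odinger system destroys uniqueness for some positive tensor.

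We also solve the problem for positive definite matrix unknowns. This setting includes operator and tensor scaling \cite{GP,Gur,VDD} and the maximization of cone-preserving forms over Schatten spheres, a bilinear instance of which is treated in \cite{Bur}. Exactly two further restrictions appear. They correspond to the ranges of the L\"owner--Heinz inequality and of Ando's convexity theorem.

The closest converse result that we know is due to Allen, Arkolakis and Li \cite{AAL}. For spatial equilibrium systems, in which each equation has its own matrix kernel, they show that a spectral radius above one allows multiple solutions; see \cite{CW} for recent kernel-dependent sufficient conditions. In \eqref{eq:GT} all the equations share one kernel, and the corresponding converse is false. Our main construction shows that one mismatch between two rows of an irreducible $B$ lets a single kernel imitate unrelated ones.

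Section \ref{sec:background} fixes the two settings. Section \ref{sec:unique} proves uniqueness, and Section \ref{sec:many} constructs systems with many solutions. These are combined in Section \ref{sec:main} into the classification, Theorem \ref{thm:main}, which also covers reducible $B$. Section \ref{sec:newton} deals with computation.

\section{Background on cones, forms and exponents}\label{sec:background}
Let $\nu\ge2$. We work with spaces $V_i$, cones $C_i\subseteq V_i$ with interiors $C_i^\circ$, and a multilinear form $F$ on $V_1\times\dots\times V_\nu$, in one of two settings.

\begin{definition}[Positive form]
In the \emph{scalar setting}, $V_i$ is the space of real continuous functions on a compact Hausdorff space $X_i$, and $C_i$ consists of the nonnegative ones. We put $\tr x=\int x\,d\eta_i$, where $\eta_i$ is a finite regular Borel measure of full support. A positive form is one given by $F(x)=\int K\prod_jx_j\,d\eta_j$ with $K$ continuous and positive.

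In the \emph{matrix setting}, $V_i$ is the space of Hermitian $n_i\times n_i$ matrices, $C_i$ is the positive semidefinite cone and $\tr$ is the trace. A multilinear form $F$ is positive if $F(x)>0$ whenever $x_i\in C_i\setminus\{0\}$ for all $i$.
\end{definition}

Every positive definite matrix $K$ gives a positive form $F(x)=\tr K(x_1\otimes\dots\otimes x_\nu)$, whose kernel we say is $K$. There are other positive forms, for example some of those that come from positive maps which are not completely positive.

Define $F_i(x)\in V_i$ by $\tr(F_i(x)u)=F(x_1,\dots,x_{i-1},u,x_{i+1},\dots,x_\nu)$ for all $u\in V_i$. It does not depend on $x_i$. Given a real $\nu\times\nu$ matrix $B$ with zero diagonal, we study
\begin{equation}\label{eq:system}
f_i(x):=F_i\big(x_1^{b_{i1}},\dots,x_\nu^{b_{i\nu}}\big)=\lambda_ix_i,\qquad x_i\in C_i^\circ,\quad\lambda_i>0,\quad i=1,\dots,\nu .
\end{equation}
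Solutions that differ by positive factors in the $x_i$ are identified.

The Hilbert projective metric on $C_i^\circ$ is $d(x,y)=\log\big(M(x/y)M(y/x)\big)$, where $M(x/y)=\inf\{\beta:\beta y-x\in C_i\}$. The inequality
\begin{equation}\label{eq:power}
d(x^b,y^b)\le|b|\,d(x,y)
\end{equation}
holds for all real $b$ in the scalar setting. For matrices it holds when $|b|\le1$, by the L\"owner--Heinz inequality.

\begin{lemma}\label{lem:basic}
For every positive form and every $B$, system \eqref{eq:system} has a solution. Moreover, there is $\kappa<1$ such that $d(F_i(u),F_i(v))\le\kappa\sum_{j\ne i}d(u_j,v_j)$ for all $i$ and all $u,v\in\prod_jC_j^\circ$.
\end{lemma}
\begin{proof}
The elements $F_i(u)/\tr F_i(u)$, with all $u_j\in C_j\setminus\{0\}$, lie in a compact convex set $Z_i\subset C_i^\circ$. For matrices this follows by restricting to $\tr u_j=1$. In the scalar setting, take the closed convex hull of the normalized slices $\xi_i\mapsto K(\xi)$. Schauder's theorem, applied to $x\mapsto(f_i(x)/\tr f_i(x))_i$ on $\prod_iZ_i$, gives a solution. The sets $Z_i$ have projective diameter at most some $\Delta<\infty$. The inequality is then the multilinear Birkhoff--Hopf theorem \cite[Thm.~3.4]{GT}, with $\kappa=\tanh(\Delta/4)$.
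\end{proof}

We write $i\to j$ when $b_{ij}\neq0$. The strongly connected components of this directed graph are the \emph{classes} of $B$, and $B_S$ is the principal submatrix indexed by $S$.

\begin{definition}[Contractive class]
In the scalar setting, a class $S$ is contractive if $\rho(|B_S|)\le1$. In the matrix setting we also require $|b_{ij}|\le1$ for all $i,j\in S$.
\end{definition}

Classes with one element are always contractive.

\begin{definition}[Variational class]
A class $S$ with at least two elements is variational if there are numbers $b_1,\dots,b_\nu$ such that $b_{ij}=b_j$ for all $i\in S$ and all $j\in\{1,\dots,\nu\}\setminus\{i\}$. Then $b_j\ne0$ for $j\in S$, and we set
\[
p_j=1+1/b_j,\qquad S_+=\{j\in S:p_j>1\},\qquad S_-=\{j\in S:p_j<1\}.
\]
\end{definition}

The ranges $p_j>1$, $p_j\le0$ and $0<p_j<1$ correspond to $b_j>0$, $-1\le b_j<0$ and $b_j<-1$, respectively.

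\begin{definition}[H\"older class]
In the scalar setting, a variational class $S$ is a H\"older class if
\begin{itemize}
\item[(H)] $\sum_{j\in S_+}1/p_j\le1$, and
\item[(R)] whenever $0<p_k<1$ for some $k\in S$, all other $j\in S_-$ have $p_j<0$ and
\[
s:=\sum_{j\in S_-\setminus\{k\}}\frac1{|p_j|}\le\frac1{p_k}-1 .
\]
\end{itemize}
In the matrix setting we also require $s\le1$ in (R).
\end{definition}

\section{Uniqueness for contractive and H\"older classes}\label{sec:unique}
\subsection{The theorems of Lieb and Ando for cone-preserving forms}
For forms with a positive semidefinite kernel, the next lemma is due to Lieb \cite{Lieb} and Ando \cite{Ando}. For general bilinear forms, part (i) is contained in \cite[Thm.~1.1]{Hiai}. We need all multilinear forms that are nonnegative on the cones, and we use Epstein's method \cite{Eps} to reach them.

\begin{lemma}\label{lem:LA}
Let $G$ be an $m$-linear form on Hermitian matrices that is nonnegative on positive semidefinite arguments, and let $\theta_j\ge0$. On positive definite matrices,
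\begin{itemize}
\item[(i)] $G(Y_1^{\theta_1},\dots,Y_m^{\theta_m})$ is jointly concave if $\theta_1+\dots+\theta_m\le1$;
\item[(ii)] $G(Y_1^{1+s},Y_2^{-\theta_2},\dots,Y_m^{-\theta_m})$ is jointly convex if $s=\theta_2+\dots+\theta_m\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $\sum_j\theta_j=1$: in (i) append a $1\times1$ variable, and in (ii) put $\theta_1=1-s$. The case $m=1$ is then linear, and otherwise we may take $0<\theta_j<1$ by continuity. Let $\mathcal S$ be the closed convex cone generated by tensor products of positive semidefinite matrices. As a linear functional on the tensor product, $G$ is nonnegative on $\mathcal S$.

Fix $Y_j\succ0$ and Hermitian $H_j$. For small $t$ and for $\Im\zeta>0$ put
\[
\Gamma_\pm(t)=\bigotimes_j(Y_j+tH_j)^{\pm\theta_j},\qquad R_\pm(\zeta)=\bigotimes_j(\zeta Y_j+H_j)^{\pm\theta_j},
\]
with principal powers. Each $Z=\zeta Y_j+H_j$ has $\Im Z=(Z-Z^*)/2\mathrm i\succ0$. Inversion reverses the sign of the imaginary part. Hence the formula
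\[
Z^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty\big(I-u(Z+u)^{-1}\big)u^{\theta-1}\,du,
\]
applied to $Z$ and to $-Z$, gives $\Im Z^\theta\succ0$ and $\Im(e^{-\mathrm i\pi\theta}Z^\theta)\prec0$. It follows that $Z^{\pm\theta}=P_\pm+e^{\pm\mathrm i\pi\theta}Q_\pm$ with $P_\pm,Q_\pm\succeq0$. Expanding the tensor product and using $\sum_j\theta_j=1$, we get $\pm\Im R_\pm(\zeta)\in\mathcal S$.

For large $|\zeta|$ we have $R_\pm(\zeta)=\zeta^{\pm1}\Gamma_\pm(1/\zeta)$, where $\Gamma_\pm$ is analytic at $0$ and Hermitian for real arguments. The Nevanlinna representation of matrix-valued Pick functions \cite{GeT} therefore reads
\[
R_+(\zeta)=\zeta\Gamma_+(0)+\Gamma_+'(0)-\int\frac{dE_+(a)}{\zeta+a},\qquad R_-(\zeta)=\int\frac{dE_-(a)}{\zeta+a},
\]
with compactly supported measures $E_\pm$ on $\R$. These take values in $\mathcal S$, because every functional that is nonnegative on $\mathcal S$ turns $\pm R_\pm$ into a scalar Pick function.

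The first formula gives $\Gamma_+''(0)=-2E_+(\R)\in-\mathcal S$, which proves (i). The second gives $\Gamma_-(t)=\int(1+at)^{-1}dE_-(a)$. Put $Y=Y_1\otimes I$ and $H=H_1\otimes I$. Since $1+s=2-\theta_1$, the function in (ii) along our line is $G$ applied to $(Y+tH)\Gamma_-(t)(Y+tH)$. The second derivative of this matrix at $t=0$ is
\[
2\int(H-aY)\,dE_-(a)\,(H-aY).
\]
It belongs to $\mathcal S$, because $H-aY$ acts on the first factor only. This proves (ii).
\end{proof}

\subsection{Solutions are saddle points}
Let $\tau(u)=\tr u/\tr 1$, where $1$ is the unit of $V_j$. Put $\varphi_p(t)=(t^p-1)/p$ and $\varphi_0=\log$. We call $z_j\in C_j^\circ$ \emph{normalized} if $\tau(\varphi_{p_j}(z_j))=0$. Each ray contains one normalized point, and that point satisfies $\tau(z_j^{p_j})=1$.

Klein's inequality \cite{Car} states that $\tau\big(\varphi(z')-\varphi(z)-\varphi'(z)(z'-z)\big)>0$ when $\varphi$ is differentiable and strictly convex and $z'\ne z$. Hence, if $z\neq z'$ and $\tau(\varphi_p(z))=\tau(\varphi_p(z'))=0$, then in both settings
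\begin{equation}\label{eq:klein}
\tau(z^{p-1}z')<1\quad\text{for }p>1,\qquad\tau(z^{p-1}z')>1\quad\text{for }p<1 .
\end{equation}

\begin{lemma}\label{lem:saddle}
Let $S$ be a H\"older class, let $U$ be $S_+$ or $S_-$, and let $G$ be a positive form on $\prod_{j\in U}V_j$. Suppose that $z$ is normalized and that $G_j(z)$ is proportional to $z_j^{p_j-1}$ for all $j\in U$. Then, among normalized points, $z$ is the unique maximizer of $G$ if $U=S_+$, and the unique minimizer if $U=S_-$.
\end{lemma}
\begin{proof}
The hypothesis says that
\begin{equation}\label{eq:crit}
\tr(G_j(z)u)=G(z)\,\tau(z_j^{p_j-1}u)\qquad\text{for all }j\in U,\ u\in V_j .
\end{equation}
This condition is linear in $G$, and it holds for $G^0(u)=\prod_j\tau(z_j^{p_j-1}u_j)$. By \eqref{eq:klein}, the lemma is true for $G^0$. Also $G-\varepsilon G^0$ is a positive form for small $\varepsilon>0$. So it suffices to show that \eqref{eq:crit} makes $z$ a maximizer, respectively a minimizer, without proving uniqueness. Let $z'$ be normalized.

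\emph{Scalar setting.} Let $\mu$ be the probability measure proportional to the kernel of $G$ times $\prod_jz_j\,d\eta_j$. By \eqref{eq:crit}, its $j$th marginal is $z_j^{p_j}d\eta_j/\eta_j(X_j)$. Thus $h_j=z_j'/z_j$ satisfies $\E_\mu\varphi_{p_j}(h_j)=0$, and $G(z')/G(z)=\E_\mu\prod_jh_j$. For $U=S_+$ this is at most $1$, by (H) and H\"older's inequality. If all $p_j\le0$, then $\log\ge\varphi_{p_j}$, and Jensen's inequality shows that it is at least $1$. If $0<p_k<1$, then $1+s\le1/p_k$, and H\"older's inequality for $\mu$ gives
\[
1=\|h_k\|_{p_k}\le\Big\|\prod_jh_j\Big\|_1\prod_{j\ne k}\|h_j^{-1}\|_{|p_j|}=\E_\mu\prod_jh_j .
\]

\emph{Matrix setting.} We use the fact that the derivative of $\tau(A(Y+tH)^r)$ at $t=0$ is $r\tau(AY^{r-1}H)$ when $A$ commutes with $Y$.

Let $U=S_+$, and put $Y_j=z_j^{p_j}$ and $Y_j'=(z_j')^{p_j}$. In these variables $G$ is concave, by Lemma \ref{lem:LA}(i). By \eqref{eq:crit}, its derivative at $Y$ in the direction $Y'-Y$ is $G(z)\sum_jp_j^{-1}\tau(Y_j'-Y_j)=0$. So $G(z')\le G(z)$.

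Let $U=S_-$ with $0<p_k<1$. Keep these variables for $j\ne k$, and put $Y_k=z_k^{1/(1+s)}$, with $Y_k'$ defined likewise. Since $s\le1$, Lemma \ref{lem:LA}(ii) makes $G$ convex. With $q=(1+s)p_k\le1$, the directional derivative is
\[
(1+s)\,G(z)\,\tau\big(Y_k^{q-1}(Y_k'-Y_k)\big).
\]
We have $\tau(Y_k^q)=\tau((Y_k')^q)=1$. Hence the derivative vanishes if $q=1$, and it is nonnegative by \eqref{eq:klein} if $q<1$. So $G(z')\ge G(z)$.

Finally, let all $p_j\le0$. Choose Hermitian $W_j$ so that $z_j(t)=z_j^{1/2}e^{tW_j}z_j^{1/2}$ equals $z_j'$ at $t=1$. Expanding in the spectral projections of the $W_j$ writes $G(z(t))$ as a nonnegative combination of exponentials. It is therefore convex, and its derivative at $0$ is $G(z)\sum_j\tau(z_j^{p_j}W_j)$. We show that each term is nonnegative. If $p_j=0$, the term vanishes because $\det z_j=\det z_j'$. If $p_j<0$, we use the inequality
\[
\tau\big((A\#_tA')^q\big)\le\tau(A^q)^{1-t}\,\tau((A')^q)^t\qquad(q>0,\ 0\le t\le1)
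\]
for the weighted geometric mean, a consequence of the log-majorization in \cite{AH}. As $z_j(t)^{-1}=z_j^{-1}\#_t(z_j')^{-1}$, it gives $\tau(z_j(t)^{p_j})\le1$ on $[0,1]$, with equality at $0$. Differentiating at $0$ yields $p_j\tau(z_j^{p_j}W_j)\le0$, as required.
\end{proof}

\begin{theorem}\label{thm:suff}
In either setting, if every class of $B$ is contractive or H\"older, then \eqref{eq:system} has exactly one solution for every positive form.
\end{theorem}
\begin{proof}
Existence is in Lemma \ref{lem:basic}. Let $x$ and $y$ be solutions. Order the classes so that every arrow leaving a class goes to an earlier one. We show that $x_j$ and $y_j$ are proportional for $j$ in a class $S$. By induction and rescaling, we may assume that $x_j=y_j$ on all earlier classes.

If $S$ is contractive, let $\delta=(d(x_j,y_j))_{j\in S}$. Lemma \ref{lem:basic} and \eqref{eq:power} give $\delta\le\kappa|B_S|\delta$ entrywise. Since $\kappa\rho(|B_S|)<1$, we get $\delta=0$.

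If $S$ is a H\"older class, then $x_j^{b_j}=y_j^{b_j}$ for all $j\notin S$. Inserting these arguments in $F$ leaves a positive form $G$ on $\prod_{j\in S}V_j$. For $j\in S$, let $z_j$ and $z_j'$ be the normalized multiples of $x_j^{b_j}$ and $y_j^{b_j}$. By \eqref{eq:system}, $G_j(z)$ is proportional to $z_j^{p_j-1}$, and likewise for $z'$. Split the variables according to $S_\pm$, and apply Lemma \ref{lem:saddle} to one group with the other fixed. This gives
\[
G(z_+,z_-)\le G(z_+,z_-')\le G(z_+',z_-')\le G(z_+',z_-)\le G(z_+,z_-).
\]
All four inequalities are equalities, so $z=z'$ by the uniqueness in the lemma.
\end{proof}

\section{Kernels with many solutions}\label{sec:many}
We say that $B$ \emph{has many matrix solutions} if for every $m$ there is a positive definite kernel for which \eqref{eq:system} has at least $m$ solutions. We say that it \emph{has many scalar solutions} if the same holds with positive kernels on finite sets with counting measures. The second property implies the first, by taking diagonal kernels.

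\subsection{A determinant criterion}
It is convenient to work with \emph{block systems}. In these, each $V_i$ is a finite direct sum of spaces of Hermitian matrices, and $F(x)=\tr K(x_1\otimes\dots\otimes x_\nu)$ for a positive definite $K\in V_1\otimes\dots\otimes V_\nu$. An element of $V_i$ is \emph{central} if it is a multiple of the identity on each block. The next lemma rests on a standard index argument; see \cite{ArH} for its use with other matrix equations.

\begin{lemma}\label{lem:index}
Suppose that a block system has a positive definite point $x$ with $f_i(x)=g_ix_i$ for positive central elements $g_i$. Let $J$ be the derivative at $x$ of $y\mapsto(g_i^{-1}f_i(y))_i$, acting on $\prod_iV_i/\R x_i$. If $\det(I-J)<0$, then $B$ has many matrix solutions. If in addition all blocks are $1\times1$, then $B$ has many scalar solutions.
\end{lemma}
\begin{proof}
Normalize the map so that it acts on the product of the open convex sets $\{y_i\succ0:\tr y_i=1\}$. Its range is relatively compact there, so its total fixed point index is $1$. The ray of $x$ gives a nondegenerate fixed point of index $-1$. By the implicit function theorem, such a fixed point persists when the $g_i$ are replaced by nearby central elements with rational entries. After scaling, these entries are integers. Since the total index is $1$, the new map has a second fixed point.

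Let $\iota_i$ embed $V_i$ in a full matrix space by repeating each block as many times as the corresponding entry of $g_i$. Consider the positive definite kernel
\[
K'=(\iota_1\otimes\dots\otimes\iota_\nu)\big(K\,(g_1^{-1}\otimes\dots\otimes g_\nu^{-1})\big).
\]
The embedding $\iota_i$ commutes with powers, and $\tr\iota_i(u)=\tr(g_iu)$. So the maps $f_i'$ of this kernel satisfy $f_i'(\iota y)=\iota_i(g_i^{-1}f_i(y))$, and $K'$ has two solutions. When all blocks are $1\times1$, this step only repeats points of finite sets. Finally, tensor products of solutions are solutions for tensor products of kernels, so $(K')^{\otimes n}$ has at least $2^n$ solutions.
\end{proof}

In the scalar setting every positive $x$ is allowed, with $g_i=f_i(x)/x_i$. In logarithmic coordinates $J$ acts on functions modulo constants by
\begin{equation}\label{eq:J}
(Jv)_i(\xi_i)=\sum_{j\ne i}b_{ij}\,\E^{i}\big[v_j(\xi_j)\,\big|\,\xi_i\big],
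\end{equation}
where $\E^i$ refers to the probability density proportional to $K\prod_{j\ne i}x_j^{b_{ij}}$.

For the matrix examples we replace a pair of points, indexed by $\sigma=\pm1$, with one $2\times2$ block. For a positive diagonal matrix $A$ with $\det A=1$, set
\[
\Xi=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad D=\begin{pmatrix}e^\chi&0\\0&e^{-\chi}\end{pmatrix},\qquad E_\sigma(A)=\tfrac12(A+\sigma\Xi)\succeq0 .
\]
The replacement substitutes $\tr(E_\sigma(A)z)$ for the argument $z(\sigma)$ of the form. The kernel stays positive definite, since $E_{1}(A)+E_{-1}(A)=A$. The divided difference formula for the derivative of a matrix power gives, with $q=\sinh(b\chi)/\sinh\chi$,
\begin{equation}\label{eq:qubit}
\begin{split}
\tr\big(E_\sigma(A)(D+a\Xi)^b\big)&=\tfrac12\tr(AD^b)+\sigma aq+O(a^2),\\
\sum_{\sigma=\pm1}(1+\sigma a)E_\sigma(A)&=A+a\Xi .
\end{split}
\end{equation}
To first order, a diagonal perturbation of $D$ changes the trace in the first line by an amount independent of $\sigma$, and an imaginary off-diagonal perturbation does not change it.

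\subsection{Variational classes}
\begin{lemma}\label{lem:minor}
If $\det(I-B_U)<0$ for some $U\subseteq\{1,\dots,\nu\}$, then $B$ has many scalar solutions.
\end{lemma}
\begin{proof}
Let $X_j=\{\pm1\}$ for $j\in U$, and let the other $X_j$ be single points. Put $K(\sigma)=1+\varepsilon$ if the $\sigma_j$, $j\in U$, are all equal, and $K(\sigma)=\varepsilon$ otherwise. At $x=1$, formula \eqref{eq:J} gives $J=\theta B_U$ with $\theta=(1+2^{|U|-1}\varepsilon)^{-1}$. Lemma \ref{lem:index} applies for small $\varepsilon>0$.
\end{proof}

\begin{theorem}\label{thm:var}
In either setting, if a variational class $S$ is not a H\"older class, then $B$ has many solutions in that setting.
\end{theorem}
\begin{proof}
For $U\subseteq S$ we have $I-B_U=\diag(1+b_j)-\mathbf 1b^{\mathsf T}$. Hence, if no $p_j$ with $j\in U$ vanishes,
\begin{equation}\label{eq:minor}
\det(I-B_U)=\Big(1-\sum_{j\in U}\frac1{p_j}\Big)\prod_{j\in U}(1+b_j).
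\end{equation}
If (H) fails, this is negative for $U=S_+$. Suppose now that $0<p_k<1$, that is, $b_k<-1$. If another $j\in S_-$ has $p_j\ge0$, then $b_j\le-1$, and $U=\{j,k\}$ gives the minor $1-b_jb_k<0$. If all other $j\in S_-$ have $p_j<0$ and $s>1/p_k-1$, then \eqref{eq:minor} is negative for $U=S_-$. Lemma \ref{lem:minor} settles these three cases.

What remains is the matrix setting with $b_k<-1$, with $p_j<0$ on $S_-\setminus\{k\}$, and with $s>1$. Take the kernel of Lemma \ref{lem:minor} for $U=S_-$, and replace $X_k$ by a $2\times2$ block, using $A=D$. By symmetry, $x_k=D$ and $x_j=1$ for $j\ne k$ is a solution. Its derivative $J$ annihilates the diagonal and the imaginary off-diagonal directions of the block. By \eqref{eq:qubit}, it acts on the other directions as $\theta B_U$, with $b_k$ replaced by
\[
\frac{\sinh(b_k\chi)}{\sinh\chi\,\cosh((1+b_k)\chi)} .
\]
Because $b_k<-1$, this number tends to $-2$ as $\chi\to\infty$, which corresponds to $p_k=1/2$. As $\chi\to\infty$ and $\varepsilon\to0$, formula \eqref{eq:minor} therefore gives
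\[
\det(I-J)\longrightarrow(1-s)\prod_{j\in S_-\setminus\{k\}}(1+b_j)<0 .
\]
Lemma \ref{lem:index} completes the proof.
\end{proof}

\subsection{Classes that are not variational}
Here we unfold closed walks of $B$ into a tree whose leaves are joined back to the root. The kernel is much larger on deeper parts of the tree, so the equation at a node reads its successors and ignores its predecessor. Such an ordering cannot continue around a cycle. A mismatch between two rows of $B$ repairs this, by hiding the leaves from the equation at the root.

\begin{theorem}\label{thm:nonvar}
In either setting, if a class $S$ is neither contractive nor variational, then $B$ has many solutions in that setting.
\end{theorem}
\begin{proof}
\emph{Step 1: a mismatch along an arrow.} We claim that there are an arrow $l\to i_0$ in $S$ and an index $j_0\notin\{l,i_0\}$ such that
\begin{equation}\label{eq:mismatch}
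b_{lj_0}\neq b_{i_0j_0}.
\end{equation}
Suppose not. If $l\to i\to j$ in $S$ and $j\ne l$, then $b_{lj}=b_{ij}\ne0$, so $l\to j$. By strong connectivity, any two distinct elements of $S$ are then joined by an arrow. So any two rows $i,l\in S$ agree outside the columns $i$ and $l$. This makes $S$ variational, a contradiction.

\emph{Step 2: the spaces.} Let $\mathcal W$ be a nonempty set of closed walks
\[
i_0\to i_1\to\dots\to i_{N-1}=l\to i_N=i_0
\]
in $S$, of a common length $N\ge3$. Its \emph{weight} is the sum over its walks of $\prod_c|b_{i_ci_{c+1}}|$. In Steps 2--4 we assume $\rho(|B_S|)>1$. Since $|B_S|$ is irreducible, the entries $(|B_S|^{N-1})_{i_0l}$ are unbounded in $N$. We can therefore choose $\mathcal W$ with weight $w>1$.

A \emph{node} is an initial segment $\omega=(i_0,\dots,i_c)$ of a walk in $\mathcal W$, with $0\le c\le N-1$. It has depth $c$, mode $i_c$ and label $\ell(\omega)=b_{i_{c-1}i_c}$. The root $(i_0)$ has label $b_{li_0}$. The \emph{successors} of a node of depth less than $N-1$ are the nodes that extend it by one step. A node of depth $N-1$ has the root as its only successor. For each pair $i\ne j$ we also introduce a \emph{filler} $\phi_{ij}$, of mode $j$ and label $b_{ij}$. Let $T_j$ be the set of nodes and fillers of mode $j$, and let $X_j=T_j\times\{\pm1\}$.

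To a node $\omega$ of mode $i$ we attach a tuple $e(\omega)\in T_1\times\dots\times T_\nu$. Its $i$th entry is $\omega$. For $j\ne i$, its $j$th entry is the successor of $\omega$ of mode $j$ if there is one, and $\phi_{ij}$ otherwise. In both cases
\begin{equation}\label{eq:label}
\ell(e(\omega)_j)=b_{ij}\qquad(j\ne i).
\end{equation}
Since $N\ge3$, no two nodes are successors of each other, so the tuples $e(\omega)$ are distinct. Set $h(e(\omega))=1+\operatorname{depth}\omega$, and set $h(t)=0$ for all other tuples $t$.

\emph{Step 3: the kernel.} Let $0\le\theta<1$. For a node $\omega$ of mode $i$ and $\sigma\in\{\pm1\}^\nu$, put
\[
Q_{e(\omega)}(\sigma)=\prod_j\big(1+\theta\sgn(b_{ij})\sigma_i\sigma_j\big),
\]
where $j$ runs over the modes of the successors of $\omega$. Put $Q_t=1$ for all other tuples. Each $2^{-\nu}Q_t$ is a probability distribution invariant under $\sigma\mapsto-\sigma$, so every single sign is uniform. By \eqref{eq:mismatch} we can fix $\Lambda$ with $\Lambda(b_{lj_0}-b_{i_0j_0})^2\ge N$. For $L>0$ define
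\begin{gather*}
K(t,\sigma)=e^{\psi(t)}Q_t(\sigma),\qquad\psi(t)=Lh(t)-L\Lambda\sum_j\ell(t_j)^2,\\
x_j(t_j,\sigma_j)=e^{2L\Lambda\ell(t_j)} .
\end{gather*}
Completing the square, we find that the conditional law of $t$ given $(t_i,\sigma_i)$ in \eqref{eq:J} is
\[
\pi_i(t\mid t_i)\propto e^{Lh_i(t)},\qquad h_i(t)=h(t)-\Lambda\sum_{j\ne i}\big(\ell(t_j)-b_{ij}\big)^2 .
\]
It depends on neither $\sigma_i$ nor $\theta$.

Let $\omega$ be a node of mode $i$ and depth $c$. By \eqref{eq:label}, $h_i(e(\omega))=c+1$. Any other tuple $t$ with $t_i=\omega$ and $h(t)>0$ is attached to a predecessor of $\omega$. If $c\ge1$, then $h_i(t)\le h(t)=c$. If $c=0$, then $i=i_0$ and the predecessor has mode $l$. In that case $\ell(t_{j_0})=b_{lj_0}$, and $h_i(t)\le0$ by the choice of $\Lambda$. Hence
\begin{equation}\label{eq:conc}
\pi_i(e(\omega)\mid\omega)\longrightarrow1\qquad\text{as }L\to\infty .
\end{equation}

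\emph{Step 4: the determinant.} The operator $J$ preserves the \emph{even} functions $a(t_j)$ and the \emph{odd} functions $a(t_j)\sigma_j$. Thus
\[
\det(I-J)=\det(I-J_{\rm ev})\det(I-J_{\rm odd}).
\]
For any choice of $\psi$, the part $J_{\rm ev}$ is independent of $\theta$, and $J_{\rm odd}=0$ when $\theta=0$.

The sign of a filler does not occur in any $Q_t$, so the rows and columns of $J_{\rm odd}$ indexed by fillers vanish. By \eqref{eq:conc}, the rest of $J_{\rm odd}$ tends to $\theta M$ as $L\to\infty$. Here $M_{\omega\omega'}=|b_{ij}|$ if $\omega$ has mode $i$ and $\omega'$ is its successor of mode $j$, and all other entries vanish. The cycles in the graph of $M$ correspond to the walks in $\mathcal W$, and they all contain the root. The cycle expansion of the determinant therefore gives
\begin{equation}\label{eq:cycle}
\det(I-\theta M)=1-\theta^Nw .
\end{equation}
Choose $\theta$ close to $1$, and then $L$ large, so that $\det(I-J_{\rm odd})<0$.

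With $x$ fixed, $\det(I-J_{\rm ev})$ is a real analytic function of the values of $\psi$. It equals $1$ at $\psi=0$, where $J_{\rm ev}$ maps everything to constants. A small change of $\psi$ thus makes it nonzero and keeps $\det(I-J_{\rm odd})<0$. Now $\det(I-J)$ has opposite signs at the chosen $\theta$ and at $\theta=0$. Lemma \ref{lem:index} applies to one of these two kernels, so $B$ has many scalar solutions.

\emph{Step 5: a large exponent in the matrix setting.} It remains to treat an arrow $i\to j$ in $S$ whose exponent $b=b_{ij}$ has $|b|>1$. Let $\mathcal W$ consist of one closed walk that uses this arrow at a step other than the last, and let $w>0$ be its weight. Let $\omega$ be the node ending with that step, and let $\omega^-$ be its predecessor. Carry out the construction of Steps 2 and 3. Then replace the points $(\omega,\pm1)$ by a $2\times2$ block. In the term of $F$ indexed by a tuple $t$ with $t_j=\omega$, use
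\[
A_t=D^{-b}\ \text{ if }t=e(\omega^-),\qquad A_t=D\ \text{ otherwise}.
\]
Keep $x$ as before outside the block. On the block let $x_j=e^{2L\Lambda\ell(\omega)}\widetilde D$, where $\widetilde D$ is the positive multiple of $\sum_t\pi_j(t\mid\omega)A_t$ with determinant $1$. Since $f_j$ does not depend on $x_j$, the block of $f_j(x)$ is a multiple of $\widetilde D$. So $f(x)=gx$ with $g$ central.

By \eqref{eq:conc}, $\widetilde D\to D$ as $L\to\infty$. In an equation $i'\neq j$, the weight of a tuple containing $\omega$ is multiplied by $\frac12\tr(A_t\widetilde D^{\,b_{i'j}})$. This factor is independent of the signs and has a finite positive limit, so \eqref{eq:conc} still holds.

Count the diagonal directions of the block as even and $\Xi$ as odd. The remaining direction is annihilated by $J$ and does not affect $\det(I-J)$. By \eqref{eq:qubit}, $J$ splits as in Step 4, with the same dependence on $\theta$. The limit of $J_{\rm odd}$ is again $\theta M$, with one change: since $\frac12\tr(D^{-b}D^b)=1$, the entry $M_{\omega^-\omega}$ is now $|q|$ in place of $|b|$. So $w$ is replaced by $w|q|/|b|$ in \eqref{eq:cycle}. As $|b|>1$, we have $|q|\to\infty$ when $\chi\to\infty$. We can therefore choose $\chi$, $\theta$ and then $L$ so that $\det(I-J_{\rm odd})<0$.

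Finally, keep the scalar factors of $x$ fixed, and let $\pi_j$ and $\widetilde D$ vary with $(\psi,\chi)$. Then $\det(I-J_{\rm ev})$ is real analytic in $(\psi,\chi)$ and equals $1$ at $(0,0)$. We conclude as in Step 4.
\end{proof}

\section{The classification theorem}\label{sec:main}
\begin{theorem}[Exact multilinear Perron--Frobenius theorem]\label{thm:main}
Let $\nu\ge2$ and let $B$ be a real $\nu\times\nu$ matrix with zero diagonal.
\begin{enumerate}
\item System \eqref{eq:system} has exactly one solution for all spaces and all positive forms of the scalar setting if and only if each class $S$ of $B$ satisfies one of the following:
\begin{itemize}
\item $\rho(|B_S|)\le1$;
\item $S$ is variational and satisfies {\rm(H)} and {\rm(R)}.
\end{itemize}
\item It has exactly one solution for all dimensions and all positive forms of the matrix setting if and only if each class $S$ satisfies one of the following:
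\begin{itemize}
\item $\rho(|B_S|)\le1$ and $|b_{ij}|\le1$ for all $i,j\in S$;
\item $S$ is variational and satisfies {\rm(H)} and {\rm(R)}, with $s\le1$ in {\rm(R)}.
\end{itemize}
\end{enumerate}
If the condition in {\rm(1)} fails, then for every $m$ some positive tensor, with counting measures, gives at least $m$ solutions. If the condition in {\rm(2)} fails, the same holds for some positive definite kernel.
\end{theorem}
\begin{proof}
The conditions say that every class is contractive or H\"older, so they are sufficient by Theorem \ref{thm:suff}. A class that is neither is covered by Theorem \ref{thm:var} if it is variational, and by Theorem \ref{thm:nonvar} if it is not.
\end{proof}

\begin{remark}
For a variational class, (H) and (R) together are equivalent to the nonnegativity of all principal minors of $I-B_S$. The proof of Theorem \ref{thm:var} finds a negative minor when one of them fails. The converse follows by applying Theorem \ref{thm:suff} and Lemma \ref{lem:minor} to $B_S$. This gives the statement in the introduction.
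\end{remark}

\begin{remark}
The dimensions of the examples depend on $B$ and $m$. The theorem does not describe uniqueness in a prescribed dimension, or for kernels with zeros.
\end{remark}

\begin{example}
Let $\Phi$ be a linear map that sends nonzero positive semidefinite matrices to positive definite ones, and consider
\[
\Phi(y^b)=\lambda_1x,\qquad\Phi^*(x^c)=\lambda_2y .
\]
The scalar analogue is always uniquely solvable exactly when $bc\le1$. For matrices one must remove from this region the pairs with $\min\{b,c\}<-1$ and $\max\{b,c\}<-\frac12$, and no others. Thus $(b,c)=(-\frac54,-\frac34)$ gives a strict contraction on positive vectors but admits arbitrarily many matrix solutions. In contrast, $(b,c)=(-10,-\frac1{10})$ always gives one solution.
\end{example}

\section{Application to the computation of solutions}\label{sec:newton}
For H\"older classes the power sequence of \cite{GT} need not converge. We show that one method nevertheless solves every uniquely solvable system of the scalar setting. The linearization extends the approach of Carlier and Laborde \cite{CL} to the Schr\"odinger system, and the step size rule is a standard one \cite{PT}.

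Let $\mathcal E=\prod_iV_i/\R1$, with norm $\|v\|=\max_i\osc v_i$, where $\osc=\max-\min$. Then $\|v-v'\|=\max_id(e^{v_i},e^{v_i'})$. The solutions of \eqref{eq:system} correspond to the zeros of
\[
\Psi\colon\mathcal E\to\mathcal E,\qquad\Psi(v)_i=v_i-\log f_i(e^v).
\]

\begin{theorem}\label{thm:newton}
In the scalar setting, let $B$ satisfy the condition of Theorem \ref{thm:main}(1), and let $\varepsilon=\min K/\max K$. There is $c$, depending only on $B$ and $\varepsilon$, such that $\|\Psi'(v)^{-1}\|\le c$ for all $v$. With $\beta=1+\max_i(\sum_j|b_{ij}|)^2$, the iteration
\[
v\longmapsto v-t\,\Psi'(v)^{-1}\Psi(v),\qquad t=1/\max\{1,\beta c^2\|\Psi(v)\|\},
\]
converges to the solution from every starting point. Started at $0$, it reaches accuracy $\delta\in(0,\frac12)$ within $C+\log_2\log_2(1/\delta)$ steps, where $C$ depends only on $B$ and $\varepsilon$.
\end{theorem}
\begin{proof}
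By \eqref{eq:J}, $(\Psi'(v)h)_i=h_i-\sum_jb_{ij}P_{ij}h_j$, where the $P_{ij}$ are conditional expectations with continuous kernels. So $\Psi'(v)$ is the identity minus a compact operator, and it is block triangular with respect to the classes. The off-diagonal blocks are bounded in terms of $B$. It thus suffices to bound each diagonal block from below. The conditional law of $\xi_j$ given $\xi_i$ has a density in $[\varepsilon,1/\varepsilon]$ with respect to the probability measure proportional to $e^{b_{ij}v_j}\eta_j$. Hence $\osc P_{ij}h\le(1-\varepsilon)\osc h$, and a Neumann series handles the contractive classes.

For a H\"older class $S$, all $P_{ij}$ with $i\in S$ come from the one probability measure $\mu\propto K\prod_je^{b_jv_j}\eta_j$. Let $r$ be the image of $h$ under the diagonal block, and represent all functions with $\mu$-mean zero. Put $u_j=b_jh_j$ and $U_\pm=\sum_{j\in S_\pm}u_j$. Then $p_iu_i-\E[U_++U_-\mid\xi_i]=r_i$. Multiplying by $\pm u_i$ for $i\in S_\pm$, integrating and summing, we obtain
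\begin{equation}\label{eq:energy}
\Big(\sum_{S_+}p_j\E u_j^2-\E U_+^2\Big)+\Big(\E U_-^2-\sum_{S_-}p_j\E u_j^2\Big)=\sum_{S_+}\E u_jr_j-\sum_{S_-}\E u_jr_j .
\end{equation}
Both brackets are nonnegative under any positive measure, by the Cauchy--Schwarz inequality. For the first this uses (H). For the second it is trivial unless some $p_k\in(0,1)$, and then it follows from (R) and
\[
u_k^2\le(1+s)\Big(U_-^2+\sum_{j\in S_-\setminus\{k\}}|p_j|u_j^2\Big).
\]
Under the product of the marginals of $\mu$, the left side of \eqref{eq:energy} equals $\sum_j|p_j-1|\E u_j^2$. Moreover, $\mu$ dominates $\varepsilon^{\nu+1}$ times that product. So \eqref{eq:energy} bounds the $L^2(\mu)$ norms of the $u_j$ by a constant times $\|r\|$. Since $\sup|P_{ij}u_j|\le\varepsilon^{-2}\E|u_j|$, the equation $h_i=r_i+\sum_{j\in S\setminus\{i\}}P_{ij}u_j$ then bounds $\|h\|$. This proves the first claim.

By Hadamard's global inverse function theorem, $\Psi$ is a diffeomorphism with a $c$-Lipschitz inverse. The distance from $v$ to the solution is therefore at most $c\|\Psi(v)\|$. The second derivatives of $\log f_i(e^v)$ are conditional covariances, so $\Psi'$ is $\beta$-Lipschitz. By Taylor's formula, one step takes $y=\beta c^2\|\Psi(v)\|$ to a value at most $(1-t)y+t^2y^2/2$. This equals $y-\frac12$ if $y\ge1$, and $y^2/2$ if $y\le1$. Together with $\|\Psi(0)\|\le\log(1/\varepsilon)$, this gives the remaining claims.
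\end{proof}

\begin{example}
Take $\nu=4$, $\alpha_{ij}=1$ and $\gamma=(1,1,-1,-1)$ in \eqref{eq:GT}. The first two equations are those of a singular vector problem, and the last two prescribe marginals. Here $\rho(|B|)=3$, so the criterion of \cite{GT} requires a bound on the cross-ratios of $K$. But $p=(2,2,0,0)$ satisfies (H) and (R). Hence every positive continuous kernel gives one solution, and Theorem \ref{thm:newton} computes it.

Now take the Schr\"odinger system with $\nu\ge3$, and change $b_{12}$ from $-1$ to $-1+\delta$, where $0<|\delta|<1$. There is a single class, and it is not variational because $b_{12}\ne b_{32}$. Every row sum of $|B|$ exceeds $1$, so the class is not contractive. However small $|\delta|$ is, there are positive tensors for which the perturbed system has as many solutions as we wish.
\end{example}

\end{document}
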